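# Error bound constants of randomly perturbed quadratic programs can be superpolynomial

Claude

*Autonomous unpublished manuscript*

**Abstract** Near a nondegenerate solution of a nonlinear program, the error is at most a constant times the KKT residual. We study how large this constant can remain after a random perturbation has removed all degeneracy. The problems are concave quadratic programs with at most $n$ variables and $n$ linear inequalities, data in $[-1,1]$, and feasible set in the unit cube. The linear cost and the right side, but not the constraint matrix, receive independent noise that is uniform on $[0,1/n]$. Programs are constructed for which, with probability at least $1-1/n$, the constant at the global minimizer exceeds $n^{c\log n/\log\log n}$, however small the neighborhood. Hence there is no polynomial smoothed error bound in this model. The exponent is optimal up to the factor $\log\log n$: for every program in the class, the constant is at most $n^{C\log n}$ with the same probability.

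**Keywords** Error bounds · KKT conditions · Smoothed analysis · Nonconvex quadratic programming · Condition number

## 1 Introduction

A residual tells us the distance to a solution only if we know something about the constant that connects the two. Hager and Mico-Umutesi [9], building on Hager and Gowda [8], show that two KKT residuals $E_0$ and $E_1$ bound the error in a nonlinear program under the second-order sufficient conditions, with strict complementary slackness also required for $E_0$. Their analysis does not determine the size of the constants, which are about 1 and 0.1 in their test problem. By a theorem of Spingarn and Rockafellar [12], the hypotheses hold for sufficiently smooth problems after almost any perturbation of the linear cost and the right side. In this paper, we ask whether such a perturbation also gives the constants moderate size.

We consider the problem

$$\min\{\tfrac12x^{\mathsf T}Hx+(q-a)^{\mathsf T}x:\ s(x):=d+b-Ax\ge0\},\tag{1.1}$$

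where the components of $a$ and $b$ are independent and uniform on $[0,1/n]$. We call (1.1) a *concave program of size $n$* if the following hold:

- There are at most $n$ variables and at most $n$ constraints.
- The matrix $H$ is negative semidefinite, and all entries of $H,A,q,d$ lie in $[-1,1]$.
- For every possible $b$, the feasible set is nonempty and contained in $\{\|x\|_\infty\le1\}$.

With probability one, (1.1) is nondegenerate. Indeed, the optimal value is concave in $a$, hence almost everywhere differentiable, so the global minimizer $x^*$ is unique. By concavity it is a vertex. Its active rows are linearly independent, since otherwise $b$ lies in one of finitely many hyperplanes. For fixed $b$ and a fixed vertex, the active multipliers are an invertible affine function of $a$, so none of them vanishes. Thus the multiplier $\mu^*$ is unique and all the hypotheses of [9] hold.

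If $\mathcal L$ is the Lagrangian, then the estimators of [9] take the form

$$E_0=\sqrt{\|\nabla_x\mathcal L(x,\mu)\|^2+(\mu^{\mathsf T}s(x))^2},\qquad E_1=\sqrt{\|\nabla_x\mathcal L(x,\mu)\|^2+\|\min\{s(x),\mu\}\|^2},$$

where $E_0$ is restricted to $s(x)\ge0$ and $\mu\ge0$. Define

$$\kappa_i=\limsup_{(x,\mu)\to(x^*,\mu^*)}\frac{\|x-x^*\|}{E_i(x,\mu)},\qquad i=0,1.\tag{1.2}$$

Any error bound based on $E_i$, on any neighborhood, has a constant of at least $\kappa_i$.

Earlier work suggests that $\kappa_i$ should be polynomial in $n$ with high probability. Following the smoothed analysis of Spielman and Teng [11], Dunagan et al. [6] show that linear programs are well conditioned when all the data are perturbed. Bach et al. [1] analyze the simplex method when only the right side and the bounds are perturbed. For binary programs with random coefficients, the isolation lemma of Mulmuley et al. [10] and the results of Beier and Vöcking [2, 3] give inverse polynomial gaps at the optimum; see also Friedlander [7]. Concave programs lie between these two classes. For nonlinear problems, Drusvyatskiy et al. [5] extend the genericity theorem without estimating the constants. Bolte et al. [4] give an exponential bound for the number of diagonal perturbations at which a constraint qualification fails somewhere in the feasible set, but this does not describe the minimizer at a typical perturbation.

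Our main result, Theorem 7.1, shows that the polynomial bound is false. For every large $n$, there is a concave program of size $n$ such that

$$\min\{\kappa_0,\kappa_1\}\ge n^{c\log n/\log\log n}\tag{1.3}$$

with probability at least $1-1/n$. To show that little more is possible, we include a short proof (Theorem 8.1) that $\kappa_i\le n^{C\log n}$ with the same probability for every concave program of size $n$, and that $\kappa_i\le n^C$ when $H=0$.

The reason for (1.3) is that global minimization can cancel the noise. A knapsack problem absorbs the noise in one constraint and leaves a small slack. We use this slack as the size of a simplex whose projection is a polygon with many short sides. A concave term turns those sides into new, much smaller knapsack items. Each round gains a power of $n$ in scale, while the number of subproblems grows only by a power of $\log n$. The main difficulty is that a concave term acts at all scales, so the small polygon must be part of a function that grows quadratically at every larger scale. The gap and counting estimates in Proposition 3.1 are adaptations of the arguments in [2, 3, 10].

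Section 2 describes the recursion, and Sects. 3–6 construct its four components. The lower bound is obtained in Sect. 7 and the upper bound in Sect. 8.

**Notation** *$\|\cdot\|$ is the Euclidean norm and $t_+=\max\{t,0\}$. We write $|J|$ for Lebesgue measure and $\#Z$ for cardinality. The letters $c$ and $C$ denote positive absolute constants whose values may change. A kink of a piecewise linear function is a point where its slope changes.*

## 2 Blocks and value functions

Fix a large integer $\ell$ and set

$$M=2^\ell,\qquad\varepsilon=M^{-10},\qquad\tau=\ell^3,\qquad K=\tau^{-2},\qquad\Gamma=\ell^{C_1}.$$

Here $C_1$ is a large absolute constant, and the constants $C$ in Sects. 2–6 do not depend on it. Let $D$ be the largest integer with $\Gamma^{4D}\le M$. Then $D$ is of order $\ell/\log\ell$.

A *block* is a concave quadratic program in which every variable is bounded by $M^{30}$ in absolute value. These bounds serve only to ensure compactness. Until Sect. 7 we use the following noise. Each linear cost coefficient is lowered, and each constraint is relaxed, by an independent amount that is uniform on $[0,\varepsilon]$. The exceptions are the *supply rows* (3.2), which are relaxed by an amount uniform on $[0,1]$.

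A block interacts with the rest of the program through one scalar. This is either an *output*, which is a linear form in its own variables, or an *input*, which is a linear form in outside variables that appears in one of its rows. The *value function* is the least cost of the block when this scalar is prescribed. Additive constants in value functions are ignored.

An output $y$ can be given a random cost. Introduce a variable $u$ with nominal cost zero and the row $u\le(\lambda/\varepsilon)y$. Minimizing over $u$ leaves the term $-ay$, where $a$ is uniform on $[0,\lambda]$. Combining this with a deterministic linear term, we can make $a$ uniform on a prescribed interval of length $\lambda\le M$. We call $a$ a *tilt*.

There are four kinds of blocks.

| Block | Range | Built from |
|---|---|---|
| item of size $h=Kr^2/200$ | $M^{-2D}\le h\le M^5$ | explicit if $h\ge M^{-7}$; otherwise a spring of scale $Mr$ and a wave of scale $r$ |
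| supply of resolution $h$ | $M^{-2D}\le h\le M^{-1}$ | at most $\ell^C$ items of size at least $h$ |
| wave of scale $r$ | $M^{-D}\le r\le M^{-3}$ | at most $\ell^C$ supplies of resolution at least $K(Mr)^2/200$ |
| spring of scale $r$ | $M^{-D}\le r\le M^{-2}$ | explicit if $r>M^{-3}$; otherwise $\tau^2$ springs of scale $Mr$ and $\tau^2$ waves of scale $r$ |

Every occurrence of a block is a fresh copy with independent noise. In passing from an item or spring to the items and springs inside it, $r$ increases by a factor of at least $M$. Hence the recursion terminates, and each block contains at most $\Gamma^D\le M^{1/4}$ blocks in total. Sections 3–6 form a single induction along this recursion.

A block is *sound* if its sub-blocks are sound and it satisfies a further condition specified below. Springs have no further condition. In each case, the probability that the sub-blocks are sound and the further condition fails will be at most $M^{-1/3}$. Consequently,

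$$\text{each block is sound with probability at least }1-M^{-1/12}.\tag{2.1}$$

In expectations, a count or a length attached to a block is taken to be zero when the block is not sound.

## 3 Items and supplies

An *item of size $h$* has an output $x$ with $|x|\le\max\{1,2h\}$ and a value function $U$. When the item is sound, there are points $x^0\le x^1$ such that

$$\begin{gathered}x^0\text{ minimizes }U(x),\qquad x^1\text{ minimizes }U(x)-4x,\\ U\text{ exceeds its chord on }[x^0,x^1]\text{ by at least }4\min\{x-x^0,\,x^1-x\}.\end{gathered}\tag{3.1}$$

Moreover, a sound item is either *idle*, with $x^0=x^1$, or *live*, with *length* $x^1-x^0\in[h,2h]$. The *price* $\rho$ of a live item is the slope of the chord. We require the following property.

> **(I)** The item is live with probability at least $\ell^{-8}$. Given that it is live, and given $x^0$ and $x^1$, its price is uniform on $[0,4]$.

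For $h\ge M^{-7}$, take one variable $0\le x\le h$ with cost $16x(h-x)/h$ and a tilt uniform on $[-5,1]$. Given the other noise, the slope of the chord over the perturbed interval is uniform on an interval of length 6 that contains $[0,4]$. If this slope is in $[0,4]$, then the two endpoints satisfy (3.1). Otherwise one endpoint minimizes both functions in (3.1). Thus the item is always sound and (I) holds. With a tilt uniform on $[-7/4,-5/4]$ instead, the block is always live and its price is uniform on a subinterval of $[1,2]$ of length $1/2$. We call this variant an *anchor*.

To build a *supply of resolution $h$*, put $h_i=h\ell^{4(k-i)}$ for $0\le i\le k$, where $k$ is the least integer for which $h_0\ge M^4$. Then $k\le\ell^2$. Class 0 consists of $\ell^{20}$ anchors of size $h_0$, and class $i\ge1$ consists of $\ell^{17}$ items of size $h_i$. Add a variable $p\ge0$ with cost $4p$ and the supply row

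$$t+\ell^{20}h_0/2\le p+\text{(sum of all the outputs)},\tag{3.2}$$

where $t$ is the input. Let $\pi\in[4-\varepsilon,4]$ be the perturbed cost of $p$.

Suppose that the items are sound. By (3.1), each output can be moved to the nearer of $x^0$ and $x^1$, with $p$ covering any loss, without increasing the cost. Hence the value function is

$$S(t)=\min_\xi\{c_\xi+\pi(t-t_\xi)_+\}.\tag{3.3}$$

Here $\xi$ ranges over the *selections*, that is, the subsets of the live items. The number $c_\xi$ is the sum of price times length over $\xi$, and $t_\xi$ is the total length of $\xi$ plus a constant. The noise in (3.2) only translates $S$.

The further condition for soundness is the following. With $\delta_0=\ell^{-3}$, each class $i\ge1$ has at least $2\ell^4$ live items with price in each interval $[j\delta_0,(j+1)\delta_0]\subset[0,4]$, $j$ an integer. Each of these counts is binomial with mean at least $\ell^6/4$. By Chernoff's bound, the condition fails with probability less than $M^{-1/3}$.

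**Proposition 3.1** *For a sound supply and $-M^3\le t\le t'\le M^3$,*

$$\tfrac12(t'-t)-h\le S(t')-S(t)\le3(t'-t)+6h.\tag{3.4}$$

*The following also hold for each fixed value of the noise in (3.2).*

(a) *For fixed $t$, the probability that the supply is sound and two selections are within $\delta$ of the minimum in (3.3) is at most $\ell^C\delta/h$.*

(b) *The expected number of selections that are optimal somewhere in a fixed interval $J$ is at most $1+\ell^C|J|/h$.*

*Proof* Let $\xi$ be optimal at some $t$ with $|t|\le M^3$. We claim that class $i$ contains a selected item of price at least $1-2i\delta_0$ and an unselected live item of price at most $2+2i\delta_0$.

If all anchors were selected, then $t_\xi>t+2h_0$ and one could be dropped. If none were selected, then $t_\xi<t-2h_0$ and adding one would lower the cost. This proves the claim for $i=0$.

Suppose that class $i-1$ has a selected item of length $\lambda$ and price at least $\rho=1-2(i-1)\delta_0$. If no item of class $i$ with price in $[\rho-2\delta_0,\rho-\delta_0]$ were selected, then we could replace it by such items of total length between $\lambda$ and $\lambda+2h_i$. Their cost is at most $(\rho-\delta_0)(1+2\ell^{-4})\lambda<\rho\lambda$, which contradicts optimality.

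Similarly, suppose that class $i-1$ has an unselected item of length $\lambda$ and price at most $\rho=2+2(i-1)\delta_0$. If all items of class $i$ with price in $[\rho+\delta_0,\rho+2\delta_0]$ were selected, then it could replace some of them of total length between $\lambda-2h_i$ and $\lambda$. Their cost is at least $(\rho+\delta_0)(1-2\ell^{-4})\lambda>\rho\lambda$, again a contradiction.

The claim for $i=k$ gives $\lambda,\lambda'\in[h,2h]$ with $S(t-\lambda)\le S(t)-\lambda/2$ and $S(t+\lambda')\le S(t)+3\lambda'$. Iterating these steps and using the monotonicity of $S$ gives (3.4).

For (a), condition on the items being sound, on $\pi$, and on all the $t_\xi$. The prices remain independent with densities at most 2. Two selections within $\delta$ of the minimum differ in some item. The best values with and without that item then differ by at most $\delta$. Given the other prices, this confines its price to an interval of length $2\delta/h$. Summing over the items proves (a).

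Almost surely the numbers $c_\xi$ are distinct, and so are the numbers $c_\xi-\pi t_\xi$. Hence ties in (3.3) occur at finitely many $t$, each between two selections. A tie in $[t,t+\delta]$ implies the event in (a) at $t$ with tolerance $4\delta$. Partition $J$ into intervals of length $\delta$ and let $\delta\to0$. By Fatou's lemma, the expected number of ties in $J$ is at most $\ell^C|J|/h$, which proves (b). □

## 4 Waves

A wave is a block whose value function is a chain of small convex polygons. For a given scale $r$, define

$$N=M^2,\qquad\Lambda=Nr,\qquad\gamma=Kr,\qquad\omega=(N+1)\gamma/4,\qquad h=\omega\Lambda/200.$$

Note that $4\omega\le2K\Lambda$ and $\Lambda\le1/M$.

We first construct a small simplex. Take variables $0\le z_i\le1$, $1\le i\le N$, and a supply of resolution $Mh$ with input $\sum z_i$. Let $t^0$ be the least possible input, attained at the perturbed lower bounds. Let $w$ be the largest number with $S(t^0+w)=S(t^0)$. By (3.4), $0\le w\le2Mh$.

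The slope of $S$ is either $0$ or $\pi$. By (3.4), $S$ is flat on at least one fifth of any unit interval in $[-M^3,M^3]$. By Proposition 3.1(b) and (2.1), with probability at least $1/2$ the supply is sound and this flat part has at most $\ell^C/(Mh)$ components. Averaged over the noise in (3.2), $w$ is at least half the sum of the squared lengths of the components. The Cauchy–Schwarz inequality therefore gives

$$\bar w:=\mathbb Ew\ge Mh/\ell^C.$$

Now take $T$ independent copies of this simplex, with variables $z_{ki}$, supplies $S_k$, and quantities $t^0_k$ and $w_k$. Here $T$ is a sufficiently large fixed power of $\ell$, so that in particular $T\bar w\ge Mh$. The further condition for soundness of the wave has two parts:

- $\frac34T\bar w\le\sum_kw_k\le\frac32T\bar w$;
- for each $k$, only one selection is within $\sqrt M\,h$ of the minimum for $S_k$ at $t_k^0$.

By Hoeffding's inequality and Proposition 3.1(a), the probability of failure is at most $\ell^CM^{-1/2}\le M^{-1/3}$.

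Set $\chi=4r/(3T\bar w)$ and give $z_{ki}$ the cost coefficient $\chi\gamma\,i(i+1)/2$. Add one more supply $S$, of resolution $h$, with input

$$\omega y-\omega\chi\sum_{k,i}i\,z_{ki}.\tag{4.1}$$

Its supply row is called the *link*. The resulting block, with input $y$, is the *wave*. We denote its value function by $g$ and consider it for $|\omega y|\le3$. The large number $\chi$ enters the data only through $\omega\chi$ and $\gamma\chi$, and

$$\omega\chi N\le C/M,\qquad\gamma\chi\ge M^{-6}.\tag{4.2}$$

Tightening the link by $\theta$ replaces $g(y)$ by $g(y+\theta/\omega)$. Soundness does not depend on the noise in the link.

**Proposition 4.1** *For a sound wave, $g$ is continuous and piecewise linear with slopes in $[0,4\omega]$. There are finitely many points, called switches, between which the graph of $g$ is a translate of part of the graph of a convex function $W$. The domain of $W$ consists of $N$ intervals, called facets, of a common length $\bar r\in[r,2r]$. On facet $i$, the function $W$ has at most $T$ linear pieces and its slopes are within $\gamma/M$ of $i\gamma$.*

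*If $J\subset[-M,M]$ is a fixed interval and $\nu(J)$ is the sum of the downward jumps of the slope of $g$ in $J$, then*

$$\mathbb E\,\#\{\text{switches in }J\}\le\ell^C|J|/\Lambda,\qquad\mathbb E\,\nu(J)\le CK|J|.\tag{4.3}$$

*Proof* Measure each $z_{ki}$ from its perturbed lower bound. This adds to (4.1) a constant of absolute value at most 1, which we absorb in $S$.

By the gap condition, $S_k(t^0_k+t)-S_k(t^0_k)\ge\min\{\pi(t-w_k)_+,\sqrt M\,h\}$ for $t\ge0$. For $t\ge4Mh$, (3.4) gives the lower bound $t/4$. Hence, for all attainable $t$,

$$S_k(t^0_k+t)-S_k(t^0_k)\ge(t-w_k)_+/(4\sqrt M).$$

By (4.2), decreasing $z_{ki}$ increases the cost of $S$ at a rate of at most $C/M$. It follows that every minimizer satisfies $\sum_iz_{ki}\le w_k$. On this simplex $S_k$ is constant.

As a function of $\chi\sum_ii\,z_{ki}$, the least linear cost on simplex $k$ is convex with $N$ pieces of length $\chi w_k$. The slope of piece $i$ is within $\varepsilon/\chi\le\gamma/M$ of $i\gamma$. Let $W$ be the infimal convolution of these $T$ functions. Its graph is obtained by arranging all their pieces in order of slope. Thus $W$ has the stated form with $\bar r=\chi\sum w_k$, and

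$$g(y)=\min\{W(z)+S(\omega(y-z)):0\le z\le N\bar r\}.\tag{4.4}$$

The slope of $W$ is at most $0.41\omega$ on the first tenth of its domain and at least $3.5\omega$ on the last tenth. Since $h\le\omega N\bar r/200$, (3.4) shows that moving from either endpoint across that tenth lowers the objective in (4.4). Hence every minimizing $z$ is interior. The slopes of $W$ lie strictly between $0$ and $\pi\omega$. Therefore an optimal pair $(z,\xi)$ satisfies $\omega(y-z)=t_\xi$, and

$$g(y)=c_\xi+W(y-t_\xi/\omega).$$

For fixed $\xi$, the minimum over $z$ is, up to a constant, a translate of one convex function of $y$. The difference of two such translates is monotone. Hence each selection is optimal on an interval of values of $y$, and this gives the switches.

For (4.3), first fix the link noise and consider an interval $J_0$ of length $2/\omega$. By Proposition 3.1(b), it contains on average at most $\ell^C/h\le\ell^C|J_0|/\Lambda$ switches. On a closed stretch of length $\delta$ between switches, the upward jumps of the slope total at most $K\delta+3\gamma$. The downward jumps in $J_0$ exceed the upward jumps by at most $4\omega$. Thus $\mathbb E\nu(J_0)\le CK|J_0|$.

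The link noise translates $g$ uniformly over a distance $1/\omega\ge2M$. Choose $J_0$ to contain all points that can be translated into $J$. Each of them lands in $J$ with probability at most $\omega|J|$, and (4.3) follows. □

The translated facets will be called facets of $g$, and their endpoints *corners*. A stretch of length $\delta$ between switches contains at most $\ell^C(1+\delta/r)$ kinks of $g$.

## 5 Springs

Let $V$ be continuous and piecewise linear on a compact interval $I$. For a *force* $\alpha\in\mathbb R$ and $t\ge0$, define

$$Y(\alpha)=\arg\min_{y\in I}\{V(y)-\alpha y\},\qquad\Delta(\alpha,t)=\max Y(\alpha+t)-\min Y(\alpha-t).$$

The map $Y$ is monotone, so $\int\Delta(\alpha,t)\,d\alpha\le2t|I|$. If $Y(\alpha)$ is an interval of positive length, we call it an *edge*.

A *spring of scale $r$* has an output $y$, which is a linear form of norm at most $M^2$. Let $j\ge0$ be the integer with $M^jr\in(M^{-3},M^{-2}]$, and put $L=\tau^j$. When the spring is sound, its value function $V$ is continuous and piecewise linear. We require the following properties.

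**S1.** $I\subset[-L/2,3L/2]$, and $Y(\alpha)$ is the right (left) endpoint of $I$ when $\alpha>(2j+2)L$ (when $\alpha<-(2j+2)L$).

**S2.** There are a union $\Sigma$ of $n_\Sigma$ closed intervals, possibly points, and a finite set $Z$, such that for $\alpha\notin\Sigma$, $Y(\alpha)$ is a point of $Z$ or an edge with endpoints in $Z$. Moreover,

$$\mathbb En_\Sigma\le\Gamma^j/(M^2r),\qquad\mathbb E|\Sigma|\le\Gamma^j/M,\qquad\mathbb E\#Z\le\Gamma^{j+1}/r.$$

**S3.** There is a family of *firm* edges $Y(\alpha)$, each satisfying $\Delta(\alpha,t)\le r+\tau t$ for all $t\ge0$. Their expected number is at most $\Gamma^{j+1}/r$, and their expected total length is at least $(1-C/\ell)^{j+1}L$.

Since $j\le D=o(\ell)$, the last quantity is at least $L/2$.

For $j=0$, let $N_0=\lceil4/r\rceil$ and take $z_i\ge0$, $1\le i\le N_0$, with $\sum z_i\le1$. The output is $\sum iz_i/N_0$ and the cost is $\sum i(i+1)z_i/(2N_0^2)$. Then $V$ is convex with $N_0$ edges of length $(1+O(N_0\varepsilon))/N_0$ and slopes $i/N_0+O(N_0\varepsilon)$. Properties S1–S3 hold with $\Sigma=\emptyset$ and all edges firm.

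For the induction, take a spring of scale $Mr$, with data $V,Y,j,L,\Sigma,Z$. Use its output as the input of a wave of scale $r$. The value function of this *pair* is $\tilde V=V+g$, and we write $\tilde Y$ and $\tilde\Delta$ accordingly.

**Proposition 5.1** *A sound pair has property* (a) *below, and* (b) *and* (c) *hold.*

(a) *If $\alpha\notin\Sigma+[0,4\omega]$, then $\tilde Y(\alpha)$ is contained in the union of the sets $Y(\beta)$, $\alpha-4\omega\le\beta\le\alpha$. This union is an interval on which $V$ is convex.*

(b) *Given a sound spring and a firm edge $e$, the following holds with probability at least $1-C/\ell$. The wave is sound, and $e$ is cut by the kinks of $g$ into edges $\tilde Y(\alpha)$ satisfying $\tilde\Delta(\alpha,t)\le C(r+t/K)$ for all $t\ge0$. Each corner $v$ in the interior of $e$ has a force $\alpha_v$ such that*

$$\tilde V(y)\ge\tilde V(v)+\alpha_v(y-v)+\frac\gamma8|y-v|+\frac K{16}(y-v)^2\quad\text{for all }y\in I.\tag{5.1}$$

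(c) *Call the corners obtained in* (b) *sharp. The expected number of sharp corners is at least $L/(5r)$.*

*Proof* Since $g(y)$ is nondecreasing and $g(y)-4\omega y$ is nonincreasing, $\tilde Y(\alpha)$ lies between $\min Y(\alpha-4\omega)$ and $\max Y(\alpha)$. The convex hulls of the sets $Y(\beta)$ cover this interval. By S2 these sets are convex, so $V$ equals its convex envelope there. This proves (a).

For (b), let $e=Y(\alpha)$ and fix $y_0\in e$. Consider the event that the wave is sound, no switch is within $3Mr$ of $y_0$, and

$$\nu([y_0-t,y_0+t])\le t/(64\tau)\quad\text{for }Mr\le t\le4L.\tag{5.2}$$

It suffices to verify (5.2), with the right side halved, at no more than $\ell^2$ dyadic values of $t$. By (2.1), (4.3), and Markov's inequality, the event fails with probability at most $M^{-1/12}+\ell^C/M+C\ell^2K\tau\le C/\ell$.

Suppose that the event holds. Let $v\in e$, and let $\beta$ lie between the one-sided slopes of $g$ at $v$. Put $\delta=|y-v|$ and

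$$R(y)=\tilde V(y)-\tilde V(v)-(\alpha+\beta)(y-v).$$

*Case 1: $\delta\ge2Mr$.* Say $y>v$. For $t>0$, a point of $Y(\alpha+t)$ is at most $v+Mr+\tau t$ by S3. Comparison with this point gives

$$V(y)-V(v)-\alpha(y-v)\ge t(\delta-Mr-\tau t).$$

For $t=\delta/(4\tau)$, the right side is at least $\delta^2/(16\tau)$. By (5.2), the contribution of $g$ to $R$ is at least $-\delta^2/(32\tau)$. Hence $R(y)\ge\delta^2/(32\tau)\ge K\delta^2$.

*Case 2: $\delta\le2Mr$.* The contribution of $V$ to $R$ is nonnegative, and $g$ is a translate of $W$ between $v$ and $y$. At distance $t$ from $v$, its slope differs from $\beta$ by at least $\gamma(t/\bar r-1-2/M)\ge K(t-3r)/2$. Hence $R(y)\ge K(\delta-3r)_+^2/4$.

These bounds show that a maximal subinterval of $e$ on which $g$ has slope $\beta$ is exactly $\tilde Y(\alpha+\beta)$. A minimizer for a force within $t$ of $\alpha+\beta$ satisfies $R(y)\le t\delta$, and therefore $\delta\le6r+16t/K$. This bounds $\tilde\Delta$.

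If $v$ is the corner between facets $i$ and $i+1$, take $\beta=(i+\frac12)\gamma$. In Case 2, the slope difference is then at least $\gamma(\lceil t/\bar r\rceil-\frac12-\frac1M)\ge\gamma/8+Kt/8$. Together with Case 1, this gives (5.1).

Finally, on the event above, $e$ has at least $|e|/(2r)-1$ interior corners. By S3, their expected total is at least $(1-C/\ell)L/(4r)-\Gamma^{j+1}/(Mr)\ge L/(5r)$. □

The pair is not yet a spring, since the bound in (b) has the factor $1/K$ in place of $\tau$. We restore this factor by averaging. Take $\tau^2$ independent pairs with outputs $y_k$, give each $y_k$ a tilt $a_k$ uniform on $[0,L]$, and let the new output be $\tau^{-1}\sum y_k$. This does not change the norm of the output.

**Proposition 5.2** *The resulting block satisfies* S1–S3 *at scale $r$, with $j+1$ and $\tau L$ in place of $j$ and $L$.*

*Proof* The new value function is a rescaled infimal convolution, so it is continuous and piecewise linear. Moreover,

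$$Y_{\rm new}(\alpha)=\frac1\tau\sum_k\tilde Y_k\Big(\frac\alpha\tau+a_k\Big),\qquad\Delta_{\rm new}(\alpha,t)=\frac1\tau\sum_k\tilde\Delta_k\Big(\frac\alpha\tau+a_k,\frac t\tau\Big).\tag{5.3}$$

Property S1 follows since $4\omega\le L$.

For S2, consider one pair. If $\alpha\notin\Sigma+[0,4\omega]$ and $\tilde Y(\alpha)$ is disconnected, then by Proposition 5.1(a) there is a switch in the interior of its convex hull. By monotonicity, different forces give different switches. Let $\tilde\Sigma$ consist of $\Sigma+[0,4\omega]$ and these forces. Let $\tilde Z$ consist of $Z$ and the kinks of $g$ in $I$. For $\alpha\notin\tilde\Sigma$, the set $\tilde Y(\alpha)$ is a point or an interval with endpoints in $\tilde Z$.

Now take $\Sigma_{\rm new}=\bigcup_k\tau(\tilde\Sigma_k-a_k)$. Outside this set, the vectors of endpoints in (5.3) form a monotone chain in $\prod\tilde Z_k$. Hence there are at most $\sum\#\tilde Z_k$ of them. By (4.3) and S2 at scale $Mr$, the three expectations in S2 are at most

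$$\tau^2\Big(\frac{\Gamma^j}{M^3r}+\frac{\ell^CL}{M^2r}\Big),\qquad\tau^3\Big(\frac{\Gamma^j}M+\frac{4\omega\Gamma^j}{M^3r}\Big),\qquad\tau^2\Big(\frac{\Gamma^{j+1}}{Mr}+\frac{\ell^CL}r\Big).\tag{5.4}$$

These satisfy the required bounds when $C_1$ is large.

For S3, fix pair $k$, its tilt, and an edge $e'=\tilde Y_k(\alpha')$ provided by Proposition 5.1(b). Put $\alpha=\tau(\alpha'-a_k)$. Almost surely, every other sound pair contributes a single point to $Y_{\rm new}(\alpha)$. If all pairs are sound, this set is an edge of length $|e'|/\tau$, and distinct choices of $(k,e')$ give distinct edges.

Pair $k$ contributes at most $Cr/\tau+Ct$ to $\Delta_{\rm new}(\alpha,t)$. By averaging over their tilts, the other pairs together contribute at most $4t$ in expectation. Apply Markov's inequality at the values $t=2^ir/\tau\le4L$, $i\ge0$, of which there are at most $\ell^2$. With probability at least $1-C/\ell$, the other pairs are sound and contribute at most $\tau t/8$ at all these values.

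By monotonicity in $t$, it follows that $\Delta_{\rm new}(\alpha,t)\le r+\tau t$ for $t\le2L$. For larger $t$ this follows from S1. We declare such edges firm. Their expected total length is at least $(1-C/\ell)\tau$ times that of the old family. Their expected number is bounded by the last expression in (5.4). □

## 6 Small items

We now close the induction. Let $h<M^{-7}$, define $r$ by $h=Kr^2/200$, and take a pair as in Sect. 5. Add the cost $-Ky^2/16$ and a tilt $a$ uniform on $[-\ell L,\ell L]$. The cost as a function of $y$ is

$$U_a(y)=\tilde V(y)-Ky^2/16-ay.$$

The output of the item is $x=Fy$, where $F=\gamma/200$. Note that $Fr=h$ and $|x|\le1$.

Suppose that the pair is sound. Since $U_a$ is strictly concave between kinks, its minimizer $y(a)$ is a nondecreasing step function of $a$. Adding $K(y-y(a))^2/16$ to $U_a$ shows that

$$y(a)\in\tilde Y(a+Ky(a)/8).\tag{6.1}$$

By S1, all jumps of $y(\cdot)$ lie in $[-\ell L/2,\ell L/2]$. A jump is *clean* if there is no other jump within distance $4F$, and it passes from one end to the other of a full facet of $g$ on which $V$ is affine. The further condition for soundness is that $[a,a+4F]$ contains either no jump or a clean jump.

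**Proposition 6.1** *The probability that the pair is sound and this condition fails is at most $M^{-1/3}$. The block is an item of size $h$ and satisfies* (I).

*Proof* If $[a,a+4F]$ contains no jump, then the item is idle. Suppose that it contains a clean jump $a'$ across $[y^0,y^1]$. Then $y^0$ minimizes $U_a$ and $y^1$ minimizes $U_{a+4F}$. Let $m$ be the distance from $y\in[y^0,y^1]$ to the nearer endpoint. The function $\tilde V$ lies below its chord by at most $2\gamma m/M$, while the concave term lies above its chord by at least $\gamma m/32$. The difference is at least $4Fm$, so (3.1) holds. The item is live with length $F\bar r\in[h,2h]$ and price $(a'-a)/F$. Given the pair and the jump, this price is uniform on $[0,4]$.

Next we bound the probability of failure. Let $Z_0$ consist of $Z$ and the switches in $I$. Let $Z_1$ consist of $Z_0$ and the kinks of $g$ in $I$ within distance $2r$ of $Z_0$. Then $\#Z_1\le\ell^C\#Z_0$. Suppose that $[a,a+4F]$ contains a jump, and now write

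$$y^0=y(a-4F)<y^1=y(a+8F).$$

We exclude the values of $a$ for which

$$a-4F+Ky^0/8\in\Sigma+[0,4\omega]\qquad\text{or}\qquad[y^0,y^1]\cap Z_1\ne\emptyset.$$

The left side of the first condition increases at least as fast as $a$, so this condition excludes measure at most $|\Sigma|+4\omega n_\Sigma$. By monotonicity, each point of $Z_1$ excludes measure at most $24F$. By S2 at scale $Mr$ and (4.3), the expected excluded measure is at most $\ell^C\Gamma^{j+1}/M\le M^{-1/3}$.

For the remaining $a$, (6.1) and Proposition 5.1(a) place $y^0$ in some $Y(\beta)$ with $\beta\notin\Sigma$. Since $[y^0,y^1]$ misses $Z$, it lies in the interior of that edge. Hence $y^0$ and $y^1$ are kinks of $g$, and they are more than $2r$ from $Z_0$. On $[y^0-2r,y^1+2r]$, therefore, $V$ is affine and $g$ is a translate of $W$.

No minimizer in $[y^0,y^1]$, for any tilt, is interior to a facet. Indeed, the slope of $\tilde V$ varies by at most $2\gamma/M$ on a facet. Moving a distance $r/2$ toward its farther end would change the cost by at most $\gamma r/M-Kr^2/64<0$. Thus $[y^0,y^1]$ is a union of full facets.

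The mean slope of $\tilde V-Ky^2/16$ increases by at least $\gamma/2>12F$ from one facet to the next. By the optimality of $y^0$ and $y^1$, it is at least $a-4F$ on the first facet and at most $a+8F$ on the last. Hence there is only one facet, and the jump is clean.

It remains to bound the probability that the item is live. By (5.1), each sharp corner equals $y(a)$ on an interval of length at least $\gamma/4>4F$. The maximal such interval ends in a jump, since the corner is interior to $I$. By Proposition 5.1(c), the pair is sound and $[a,a+4F]$ contains a jump with probability at least

$$\frac{4F}{2\ell L}\cdot\frac L{5r}=\frac K{500\,\ell}.$$

After subtracting $M^{-1/3}$, this is still at least $\ell^{-8}$. □

## 7 A lower bound for the error constant

Set $r=M^{-D}$. Take a pair as in Sect. 5 and give its output a tilt $a$ uniform on $[-\ell L,\ell L]$. By (5.1), a sharp corner $v$ is the unique minimizer of $\tilde V(y)-ay$ whenever $|a-\alpha_v|<\gamma/8$. These intervals are disjoint, and by S1 they lie in the range of the tilt. By Proposition 5.1(c), a sharp corner is the unique minimizer with probability at least $K/(40\ell)\ge\ell^{-8}$.

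Our program consists of $\ell^{10}$ independent copies of this block. It is always feasible, since the variables $p$ and $u$ can satisfy the rows that join the blocks. With probability at least $1-e^{-\ell^2}$, the unique optimal output of some copy is a sharp corner $v$. Fix such a copy. As in Sect. 1, we may assume that $x^*$ is unique and its active rows are independent.

Tighten the link of the wave in this pair by a small $\theta>0$. Let $x_\theta$ be a global minimizer of the modified program, with multiplier $\mu_\theta$. The output at $x_\theta$ minimizes

$$V(y)+g(y+\theta/\omega)-ay,$$

and so it tends to $v$ as $\theta\to0$. Since $V$ is affine near $v$, the output equals $v-\theta/\omega$ for small $\theta$. The output form has norm at most $M^2$, and $\omega\le M^{2-D}$. Hence

$$\|x_\theta-x^*\|\ge\theta M^{D-4}.\tag{7.1}$$

Increasing $p$ in the link by $\theta$ makes $x^*$ feasible for the modified program. By compactness and uniqueness, $x_\theta\to x^*$. Linear independence then gives $\mu_\theta\to\mu^*$.

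The point $x_\theta$ is feasible for the original program, and $(x_\theta,\mu_\theta)$ satisfies all its KKT conditions except possibly complementary slackness in the link. If the multiplier of the link is positive, then its slack is $\theta$. This multiplier is at most 4, by stationarity with respect to $p$. Therefore

$$E_1(x_\theta,\mu_\theta)\le\theta,\qquad E_0(x_\theta,\mu_\theta)\le4\theta.\tag{7.2}$$

Finally, we put the program in the form (1.1). Its dimensions and coefficients are bounded by a fixed power of $M$. Given $n$, choose $\ell=\lfloor(\log_2n)/C_0\rfloor$ for a large absolute constant $C_0$, and rescale as follows:

- divide the variables by $2M^{30}$;
- divide the objective by $2nM^{30}\varepsilon$;
- divide the supply rows by $n$ and the other rows by $n\varepsilon$.

All the noise is now uniform on $[0,1/n]$, and we have a concave program of size $n$. The bounds (7.2) remain valid, while the right side of (7.1) is divided by $2M^{30}$. Hence both ratios in (1.2) are at least $M^{D-35}$ along $(x_\theta,\mu_\theta)$. Since $D$ is of order $\log n/\log\log n$ and $e^{-\ell^2}\le1/n$ for large $n$, we have proved the following result.

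**Theorem 7.1** *There is an absolute constant $c>0$ such that for every sufficiently large $n$, some concave program of size $n$ satisfies*

$$\min\{\kappa_0,\kappa_1\}\ge n^{c\log n/\log\log n}$$

*with probability at least $1-1/n$.*

Minimizing the residual over the multipliers, as proposed in [9], only decreases it, so the same lower bound applies to those estimators. Moreover, $x_\theta$ is an exact global minimizer for a right side within $\theta$ of the given one. Consequently, a bound of the same form applies to any estimator that vanishes at global minimizers and is Lipschitz in the right side with a constant polynomial in $n$.

## 8 An upper bound for the error constant

Consider any concave program of size $n$, and discard the null set of degenerate perturbations. Write $f$ for the objective, $(x,\mu)$ for the solution and its multiplier, $s$ for the slack, and $\mathcal A$ for the active set. Put $\rho=n^6$.

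We use two standard facts. First, if a monotone function has total variation $B$, then the points at which some difference quotient exceeds $\rho$ in absolute value have measure at most $CB/\rho$. This is the rising sun lemma. Second, suppose that a set of vectors $a$, or of vectors $b$, meets every line $t\mapsto z+te$ in $t$-measure at most $\eta$, where $e$ is fixed and $\|e\|_\infty\le1$. Then the set has probability at most $n^2\eta$.

Apply these facts to the optimal value over $\{\|x'\|_\infty\le2\}$ as $b$ moves in the direction $(1,\dots,1)$. Except with probability $C/n^2$, the point $x$ minimizes

$$\phi(x')=f(x')+\rho\|(-s(x'))_+\|_\infty$$

over this cube, and hence $\|\mu\|_1\le\rho$.

Component $i$ of the minimizer of $\phi$ is monotone in $a_i$. Except with probability $C/n^2$, its difference quotients at $a_i$ are at most $\rho$ for every $i$. The comparison used in Case 1 of Proposition 5.1 then gives $\phi(x')\ge\phi(x)+(x'_i-x_i)^2/(4\rho)$. Averaging over $i$, we obtain

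$$\phi(x')\ge\phi(x)+\|x'-x\|^2/(4n\rho).\tag{8.1}$$

If $i\in\mathcal A$, then adding $t>0$ times row $i$ to $a$ leaves $x$ optimal and increases $\mu_i$ by $t$. By the second fact, $\mu_i\ge1/\rho$ for all $i\in\mathcal A$, except with probability $C/n^2$. Call $(a,b)$ *good* if all these properties hold.

Suppose that two good points lie in a box with sides $r$ in the $a$ coordinates and $r^2$ in the $b$ coordinates. Use primes for the second point and $\delta$ for differences. Adding the two instances of (8.1) gives

$$\|\delta x\|^2/(2n\rho)\le\delta a^{\mathsf T}\delta x+2\rho r^2,$$

so $\|\delta x\|\le n^Cr$. By the KKT conditions,

$$\mu'^{\mathsf T}s+\mu^{\mathsf T}s'=(\delta a-H\delta x)^{\mathsf T}\delta x-\delta\mu^{\mathsf T}\delta b\le n^Cr^2.$$

Hence there is a fixed integer power $Q\ge n^{10}$ of $n$ such that

$$s_i\le Qr^2\quad\text{for all }i\in\mathcal A'\setminus\mathcal A.\tag{8.2}$$

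Let $r_j=Q^{-j}/n$, and let $k_j$ be the number of inactive constraints with slack at most $Qr_j^2$. Partition the perturbations into boxes with $r=r_j$. If a box contains a good point with $k_j=k$, then by (8.2), its good points have at most $(n+1)^k$ different active sets.

For a fixed active set, and given its right sides, the other slacks are independent and uniform on intervals of length $r_j^2$. For $k\ge1$, the probability that at least $k/2$ of them lie in $[0,Qr_{j+1}^2]$ is at most $(n/Q)^{k/2}$. Summing over the active sets and averaging over the boxes yields

$$\mathbb P\{\text{good},\ k_j=k,\ k_{j+1}\ge k/2\}\le\big(n(n+1)^2/Q\big)^{k/2}.$$

Since $k_0\le n$, summation over $k$ and $j$ shows that $k_j=0$ for $j=\lceil\log_2n\rceil+1$, except with probability $C/n^2$.

If $H=0$, we may take $j=1$ instead. In that case, increasing the right side of an inactive constraint leaves $x$ optimal. Hence $\mathbb P\{0<s_i\le\eta\}\le n\eta$, and so $\mathbb P\{k_1>0\}\le n^2/Q$.

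In a box that contains a good point with $k_j=0$, all good points have the same active set $\mathcal A$. Suppose that $\|A_{\mathcal A}e\|\le r_j/Q$ for a unit vector $e$. At these good points, stationarity gives

$$|e^{\mathsf T}(Hx+q-a)|\le\rho r_j/Q.$$

Since $x$ is determined by $b$ and $\mathcal A$, this has conditional probability at most $2\sqrt n\rho/Q$ in the box. Thus $\|A_{\mathcal A}^{-1}\|\le Q/r_j$, except with total probability $C/n^2$.

Near the solution, the norm of the vector of slacks indexed by $\mathcal A$ is at most $E_1$, and at most $2\rho E_0$. Hence $\kappa_0$ and $\kappa_1$ are at most $2\rho\|A_{\mathcal A}^{-1}\|$, which gives the following result.

**Theorem 8.1** *There is an absolute constant $C$ such that for every sufficiently large $n$ and every concave program of size $n$,*

$$\max\{\kappa_0,\kappa_1\}\le n^{C\log n}$$

*with probability at least $1-1/n$. If $H=0$, then the bound can be replaced by $n^C$.*

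## 9 Conclusions

A random perturbation of the cost and the right side makes the KKT error estimators valid, but it need not make their constants polynomial. For concave programs of size $n$ with noise uniform on $[0,1/n]$, the worst constant that occurs with high probability at the global minimizer lies between $n^{c\log n/\log\log n}$ and $n^{C\log n}$. The lower bound requires only linear constraints and a concave quadratic objective, and it disappears when the objective is linear.

The construction uses real coefficients, some of which are very small and some of which are defined through expectations. It also relies on the constraint matrix being unperturbed. We have not determined whether the factor $\log\log n$ can be removed.
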